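\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon_{\mathrm p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\AUC}{AUC}

\title{FedPeel: Bayes-Optimal Federated X-Risk Optimization\\
for Noisy Single-Index Data in Polylogarithmically Many Rounds}
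\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many communication rounds federated learning needs in order to optimize AUC and
other X-risks when every example must stay private. We study noisy data whose best ranking is
linear: $\E[y\mid\x]=\sigma(\langle\w,\x\rangle)$, where $\sigma$ is an unknown nondecreasing
$G$-Lipschitz function and $\x$ has an arbitrary distribution on the unit ball of $\R^d$. Known
methods take a fixed power of $G/\epsilon$ rounds to reach error $\epsilon$, and a single
locally private round requires exponentially many examples. We show that no fixed power is
necessary. Our algorithm, FedPeel, receives one locally private bit per example. For every
constant $c>0$ it runs in $O((G/\epsilon)^c\log 2d)$ rounds with polynomially many examples.
With quasi-polynomially many examples it runs in $\mathrm{polylog}(dG/\epsilon)$ rounds. For
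fixed class proportions, its output has AUC within $O(\epsilon)$ of the Bayes optimum, and
post-processing the output minimizes any bounded Lipschitz X-risk globally, over all scoring
functions. The main difficulty is that averages reveal the signed residual of a predictor but
not its magnitude. We overcome it by {\bf trading degree for magnitude}: signed moments of high
degree control unsigned moments of lower degree. We combine this with a
{\bf scale-adaptive boosting} scheme that converges geometrically in absolute error.
\end{abstract}

\section{Introduction}
Our subject is the number of communication rounds needed in {\bf federated learning (FL)} to
solve
\begin{equation}\label{eq:xrisk}
\min_{s}\ \mathcal R(s):=\E_{\x\sim\D_1}f\Big(\E_{\x'\sim\D_0}\,\ell\big(s(\x),s(\x')\big)\Big).
\end{equation}
Here $s$ is a scoring function, $\D_1$ and $\D_0$ are the distributions of positive and negative
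examples, $\ell$ is a pairwise loss, and $f$ may be nonlinear. Such objectives are called
X-risks \citep{yang2022}. They include AUC, partial AUC and their usual surrogates.

\citet{guo2023} introduced FeDXL for optimizing X-risks in FL. It reaches an
$\epsilon$-stationary point of a smooth surrogate in a number of rounds that scales as
$\epsilon^{-3}$, and its authors asked whether less communication is possible. Behind this lies
a more basic question. Must an accurate ranking cost polynomially many rounds at all? If clients
may upload their data, one round is enough, so the question needs a formal privacy requirement.
We adopt {\bf local differential privacy (LDP)}. In that model, \citet{dagan2020} proved that one
round requires exponentially many examples, even for linear models. They left open whether a
small number of rounds suffices.

We answer this question for {\bf monotone single-index models},
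\begin{equation}\label{eq:sim}
\eta(\x):=\E[y\mid\x]=\sigma(\langle\w,\x\rangle),
\end{equation}
where both $\w$ and the nondecreasing $G$-Lipschitz link $\sigma$ are unknown. This is the natural
well-specified setting for AUC maximization, since it says that a linear score gives an optimal
ranking. It contains logistic, probit and clipped ReLU models, with or without random label
flips. Nothing is assumed about the distribution of $\x$ on the unit ball. In particular there is
no margin, no lower bound on the slope of $\sigma$, and no Polyak--\L{}ojasiewicz (PL) condition.

Label noise creates two challenges. First, once a predictor has error $\alpha$, what remains to be
learned is a residual $r$ of average size $\alpha$, observed through noise of size one. A weak
learner then has advantage at most $\alpha$, and the usual boosting analysis spends
$\alpha^{-2}$ rounds. One could rescale the problem if $|r|\le\alpha$ held everywhere, but it
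holds only on average. Second, the places where $|r|$ is large cannot be located directly. An
average over the data measures $r$ and not $|r|$, so large positive and negative residuals can
cancel. Unlike in the noiseless case, we cannot test whether a region is already predicted
correctly.

We address the second challenge with a subroutine, {\bf Peel}, that removes regions where the
residual is visibly biased until the \emph{absolute} residual on the rest is small. We address
the first with {\bf FedPeel}, which calls Peel while learning both a prediction and an error
scale for each point. Our contributions are the following.
\begin{itemize}
\item For every constant $c>0$, FedPeel outputs $h$ with $\E|h-\eta|\le\epsilon$ in
$O((G/\epsilon)^c\log 2d)$ rounds, from polynomially many examples. With quasi-polynomially many
examples it needs only $\mathrm{polylog}(dG/\epsilon)$ rounds (Theorem~\ref{thm:main}). Each
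example contributes one private bit, and the data may be split among clients in any way.
\item The output is nearly Bayes-optimal for AUC. After one more round it yields a near-global
minimizer of~\eqref{eq:xrisk} for every bounded $\ell$ and Lipschitz $f$
(Corollaries~\ref{cor:auc} and~\ref{cor:xrisk}).
\item The guarantee tolerates a uniform error of order $\epsilon/\log(1/\epsilon)$
in~\eqref{eq:sim} in the polylogarithmic regime. It therefore extends to rankings given by
constant-depth, bounded-norm $\tanh$ networks of any width (Corollary~\ref{cor:deep}).
\end{itemize}

\section{Related Work}
\noindent\textbf{FL for X-Risks.} FeDXL \citep{guo2023} exchanges model parameters and the scores
of individual examples. Faster rates for federated AUC surrogates are known under PL conditions
\citep{yuan2021,vangapally2026}. These works optimize a given parametric model. We instead make an
assumption on the data and compete with all scoring functions, so the guarantees are of different
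kinds.

\noindent\textbf{Interaction under Local Privacy.} \citet{kasiviswanathan2011} related LDP to the
statistical queries of \citet{kearns1998}, and \citet{smith2017} asked whether interaction is
needed. \citet{daniely2019} and \citet{dagan2020} proved that it is needed for linear
classification. The latter bound applies to~\eqref{eq:sim} already for $G=1$. Indeed, replace the
labels of a margin-$\gamma$ instance by random labels with means $\frac12\pm\gamma$. The result
satisfies~\eqref{eq:sim}, and error $\epsilon=\gamma/10$ gives classification error at most
$1/10$. Hence one round needs $\exp(\epsilon^{-\Omega(1)})$ examples in dimension
$\mathrm{poly}(1/\epsilon)$. Polynomial approximation gives one-round methods for certain known,
very smooth losses \citep{zheng2017}.

\noindent\textbf{Iterative Algorithms for Single-Index Models.} Unknown monotone links were
learned by \citet{kalai2004}, \citet{kalaisastry2009} and \citet{kakade2011}, all with
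polynomially many iterations. If the link is known, accelerated gradient descent applies to its
convex matching loss. For the logistic link, the Newton-type method of \citet{carmon2020} is
polylogarithmic in $1/\epsilon$ but polynomial in $G$. \citet{long2013} learn noiseless halfspaces
with margin $\gamma$ in parallel time $\tilde O(1/\gamma)$. They and \citet{karbasi2024} also
show limits on parallelizing black-box boosting. Table~\ref{tab:compare} gives a comparison. We
know of no published subpolynomial round bound for~\eqref{eq:sim} that uses quasi-polynomially
many examples, even when $G=1$.

\begin{table}[t]
\caption{Rounds or iterations needed to reach $\E|h-\eta|\le\epsilon$ under~\eqref{eq:sim}.
The first three methods are listed in their non-private forms.}\label{tab:compare}
\centering\small
\begin{tabular}{llll}
\toprule
Method & Rounds & Examples & Link\\
\midrule
L-Isotron \citep{kakade2011} & $O(G^2/\epsilon^2)$ & polynomial & unknown\\
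Accelerated gradient \citep{nesterov1983} & $O(G/\epsilon)$ & polynomial & known\\
Ball acceleration \citep{carmon2020} & $\tilde O(G^{2/3})$ & polynomial & logistic\\
\midrule
This work, any constant $c>0$ & $O((G/\epsilon)^c\log 2d)$ & polynomial & unknown\\
This work & $\mathrm{polylog}(dG/\epsilon)$ & quasi-polynomial & unknown\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Techniques We Build On.} The polynomials in Lemma~\ref{lem:newman} are those of
\citet{newman1964}, which were applied to threshold functions by \citet{beigel1995} and
\citet{klivans2008}. Learning by repeatedly removing a biased region appears in \citet{blum1998}
and \citet{diakonikolas2019}. We choose the regions by matrix multiplicative weights
\citep{arora2007}, which \citet{dong2019} used to filter outliers in few passes. Our outer loop
modifies the EG$^\pm$ update of \citet{kivinen1997}. Like \citet{kalai2004} and multicalibration
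\citep{hebert2018}, it works separately on level sets of the current predictor.

\section{FedPeel for X-Risk Optimization}
The pooled data are $n$ independent draws from a distribution $\D$ on pairs $(\x,y)$ with
$\x\in\R^d$, $\|\x\|\le1$ and $y\in[0,1]$. A \emph{round} consists of a broadcast by the server
followed by simultaneous replies. Each example is used for only one reply, whose law changes by a
factor of at most $e^{\ep}$ when the example is replaced. Thus the protocol is $\ep$-LDP. As each
reply involves a single example, it does not matter which client holds which examples.

We describe the algorithms in terms of queries. A \emph{query} is a function of an example with
values in $[-2,2]$. It is answered with \emph{tolerance} $\tau$ if the server learns its mean to
within $\tau$. Symmetric matrices are queried entry by entry, with symmetric answers. Queries that
do not depend on each other's answers share a round. Appendix~\ref{app:privacy} implements
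queries with private bits. We write $\|\cdot\|$ for the Euclidean and operator norms, and put
$\xb=(\x,1)/\sqrt2$, so that $\|\xb\|\le1$.

\subsection{Peel for a Single Residual}
Let $z\in[-1,1]$ be a shifted and rescaled label, and let $r(\x)=\E[z\mid\x]$. Given a target
$\alpha$, we seek a function $g(\x)\in\{-1,0,1\}$ with two properties. Where $g\neq0$, it should
be correlated with $r$ at a level comparable to $\alpha$. Where $g=0$, the total of $|r|$ should
be $O(\alpha)$.

Peel maintains the set $U=\{g=0\}$. Its inner loop removes biased regions in order to make the
signed moments $\E[\one_U r\phi^2]$ small for all polynomials $\phi$ of a given degree. This loop
is fast only when we already have a comparable bound on the unsigned moments
$\E[\one_U|r|\phi^2]$, which cannot be queried. Monotonicity supplies the missing bound. For a
level $a$, there are polynomials $P_\pm$ of low degree and a set $O$, outside which $|r|\le2a$,
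such that
\[
\underbrace{\E[\one_U r(P_+\phi)^2]-\E[\one_U r(P_-\phi)^2]}_{\text{signed, higher degree}}
\ \ge\ \frac1K\underbrace{\E[\one_{U\cap O}|r|\phi^2]}_{\text{unsigned, lower degree}}
-\ 2a\,\E[\one_U\phi^2].
\]
The factor $K$ decreases as the degree of $P_\pm$ grows. The algorithm never needs to know
$P_\pm$. It runs $k$ levels of decreasing degree, and each level provides the unsigned bound that
the next one needs.

Given an integer $k\ge1$ and a real $K\ge2$, set
\begin{equation}\label{eq:params}
\begin{gathered}
m=k+1,\qquad \mu=\frac1{5120\,kK^3},\qquad \Lambda=2(2K^m)^{2m},\qquad E=\lceil4k\ln\Lambda\rceil,\\
J=(d+1)^{km},\qquad S=\lceil\mu^{-2}\ln 2J\rceil,\qquad H=2^EK^k,\qquad \tau=\frac{\mu^2}{6JH^2}.
\end{gathered}
\end{equation}
Let $U_e$ be the set $U$ at the start of epoch $e$, and let $U_E$ be its final value. For
$l=0,\dots,k$, define
\begin{equation}\label{eq:levels}
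\alpha_l=\alpha^{l/k},\qquad \rho_l=\frac12+\frac l{4k},\qquad
\psi_l(\x)=\xb^{\otimes(k-l)m},\qquad
\omega_{l,e}=\max_{0\le j\le e}\rho_l^{\,e-j}\one_{U_j}.
\end{equation}
In particular $\psi_k=1$. The weight $\omega_{l,e}$ lets a removed point fade gradually. The
steps are given in Algorithm~\ref{alg:peel}.

\begin{algorithm}[t]
\caption{Peel$(\alpha,k,K)$}\label{alg:peel}
\begin{algorithmic}[1]
\STATE $U\leftarrow$ the unit ball, $g\leftarrow0$
\FOR{$e=0,\dots,E-1$}
\FOR{$l=0,\dots,k-1$}
\STATE Query $\E[\omega_{l,e}\psi_l\psi_l^\top]$, and add $\frac32\Lambda^l\rho_l^eI$ to the
answer to obtain $\widehat M$
\STATE $\Theta\leftarrow(\alpha_l\widehat M)^{-1/2}$, $\ \varphi\leftarrow\Theta\psi_l$,
$\ \Sigma\leftarrow0$
\FOR{$S$ steps}
\STATE $A\leftarrow\sinh(\mu\Sigma)/\tr\cosh(\mu\Sigma)$
\STATE Split $U$ into bins $V_i$ by the integer $i$ obtained on rounding
$\varphi^\top A\varphi/\mu$ toward zero
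\STATE For each $i$ and each sign, query $\E[(\pm z-\mu\alpha)\one_{V_i}]$
\STATE If an answer exceeds $\tau$, set $g$ to that sign on $V_i$ and remove $V_i$ from $U$
\STATE Query $\E[z\one_U\psi_l\psi_l^\top]$, and multiply the answer by $\Theta$ on both sides
to obtain $\widehat\Gamma$
\STATE $\Sigma\leftarrow\Sigma+\widehat\Gamma$
\ENDFOR
\ENDFOR
\ENDFOR
\STATE {\bf return} $g$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:peel}
For some $G\ge1$ the following hold.
\begin{itemize}
\item $64G/K^k\le\alpha\le1$.
\item There are $\w$ with $\|\w\|\le1$ and a nondecreasing $G$-Lipschitz
$\varsigma:[-1,1]\to[-1,1]$ such that $|r(\x)-\varsigma(\langle\w,\x\rangle)|\le\alpha/(32K)$
almost surely.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:peel}
Suppose Assumption~\ref{ass:peel} holds and all queries are answered with tolerance $\tau$. Then
the output of Algorithm~\ref{alg:peel} satisfies
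\begin{equation}\label{eq:peel}
\E[gr]\ge\mu\alpha\Pr(g\ne0),\qquad \E\big[|r|\one_{\{g=0\}}\big]\le2\alpha.
\end{equation}
With $B=K^k$, the algorithm uses $O(k^7K^6\log B\log 2d)$ rounds. The number of queries and
$1/\tau$ are at most $(dB)^{O(k^2)}$.
\end{theorem}

\noindent\textbf{Remark.} Take $K=2$ and $k=O(\log(2G/\alpha))$. Then the number of rounds is
polylogarithmic in $1/\alpha$, although the bias being detected is smaller than $\alpha$.

\noindent\textbf{Novelty of Analysis.} The polynomials $P_\pm$ have a very large range, so the
features must be normalized afresh many times. Each new normalization would invalidate the
unsigned bounds already obtained. Restarting the earlier levels each time would multiply the costs
of the levels together. The fading weights avoid this. Level $l+1$ forgets slightly more slowly
than level $l$, and this gap absorbs the error passed from one level to the next. All the bounds
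then hold at every epoch (Lemma~\ref{lem:invariant}), and the costs of the levels add.

\subsection{FedPeel for the Whole Regression Function}
Suppose that $\E|\eta-h|\le D$. We want to halve this error in a number of stages that is not
polynomial in $1/D$. Squared error is an unsuitable potential, because it may be of order $D$
while a stage gains only about $D^2$.

We write the corrected prediction as $c=h+p-q$, with positive functions $p$ and $q$, and treat
$b=p+q$ as a local error scale. Peel is run at a target proportional to $b$. On a point that it
removes, we move $c$ in the indicated direction and also enlarge both $p$ and $q$ slightly. The
gain from the move pays for the enlargement. The enlargement in turn lowers a relative entropy by
an amount proportional to the unobserved error $|\eta-c|$.

Let $\epsilon\le\frac12$ be an integer power of two. Put $L=\ln(1/\epsilon)+3$ and
$B=2048\,GL/\epsilon$. Choose an integer $k$ with $1\le k\le\log_2B$, and let $K=B^{1/k}$. With
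$\mu$ and $\tau$ as in~\eqref{eq:params}, set
\begin{equation}\label{eq:params2}
\theta=\frac1{32L},\qquad\kappa=\frac{\mu\theta}3,\qquad
T=\Big\lceil\frac{8L}{\kappa^2}\Big\rceil,\qquad
m_0=\frac{\epsilon^2}{60T^2},\qquad\tau_0=m_0\tau/6.
\end{equation}
Algorithm~\ref{alg:fedpeel} makes all its queries to $\D$ with tolerance $\tau_0$. We write
$\clip$ for projection onto $[0,1]$.

\begin{algorithm}[t]
\caption{FedPeel$(\epsilon,G,k)$}\label{alg:fedpeel}
\begin{algorithmic}[1]
\STATE {\bf On a client:} for each example assigned to a query $\chi$, send a random bit in
$\{-1,1\}$ with mean $\ep\chi(\x,y)/8$
\STATE {\bf On the server:} answer each query by $8/\ep$ times the average of its bits
\STATE $h\leftarrow0$
\FOR{$D=1,\frac12,\frac14,\dots,2\epsilon$}
\STATE $p_1\leftarrow D$, $\ q_1\leftarrow D$
\FOR{$t=1,\dots,T$}
\STATE $c_t\leftarrow h+p_t-q_t$, $\ b_t\leftarrow p_t+q_t$
\STATE Split the unit ball into cells by the value of $(h,p_t,q_t)$, and query their masses
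\STATE Skip each cell with estimated mass below $2m_0$, setting $g_t=0$ there
\STATE On all other cells in parallel, obtain $g_t$ from Peel$(\theta b_t/(1+b_t),k,K)$, run on
$\D$ conditioned on the cell, with $z=(y-c_t)/(1+b_t)$
\STATE $p_{t+1}\leftarrow p_t\exp(\kappa g_t+\kappa^2|g_t|)$,
$\ q_{t+1}\leftarrow q_t\exp(-\kappa g_t+\kappa^2|g_t|)$
\ENDFOR
\STATE $h\leftarrow\frac1T\sum_{t=1}^T\clip(c_t)$, rounded to a nearest multiple of $\epsilon/4$
\ENDFOR
\STATE {\bf return} $h$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:main}
There are $\w$ with $\|\w\|\le1$ and a nondecreasing $G$-Lipschitz $\sigma:\R\to[0,1]$, where
$G\ge1$, such that almost surely
\[
|\eta(\x)-\sigma(\langle\w,\x\rangle)|\le\frac{\epsilon}{256LK}.
\]
\end{assumption}

The exact model~\eqref{eq:sim} satisfies this assumption for all $\epsilon$ and $k$. We can now
state the main result.

\begin{theorem}\label{thm:main}
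Let $0<\ep\le1$ and $0<\delta\le\frac12$. Algorithm~\ref{alg:fedpeel} is $\ep$-LDP and uses
\[
O\big(B^{12/k}\,k^9\log^5B\,\log 2d\big)\ \text{rounds}
\qquad\text{and}\qquad
n=(dB)^{O(k^2)}\,\frac{\log(1/\delta)}{\ep^2}\ \text{examples}.
\]
Under Assumption~\ref{ass:main}, its output satisfies $\E|h(\x)-\eta(\x)|\le\epsilon$ with
probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Remark.} For a constant $c>0$, take
$k=\min\{\lceil13/c\rceil,\lfloor\log_2B\rfloor\}$. This gives $O((G/\epsilon)^c\log 2d)$ rounds
and polynomially many examples. For $k=\lfloor\log_2B\rfloor$ we have $K\le4$, which gives
\[
O\big(\log^{14}(G/\epsilon)\log 2d\big)\ \text{rounds}
\quad\text{and}\quad
\exp\!\big(O(\log^2(G/\epsilon)\log(dG/\epsilon))\big)\frac{\log(1/\delta)}{\ep^2}\ \text{examples}.
\]
Training and evaluating $h$ take $\mathrm{poly}(n)$ elementary real operations and
eigendecompositions of matrices of order at most $J$.

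\section{Consequences for X-Risks}
In this section $y\in\{0,1\}$, $\pi_j=\Pr(y=j)>0$, and $\D_j$ is the law of $\x$ given $y=j$. The
first two results hold on the event that all queries are answered within tolerance. The proofs are
in Appendix~\ref{app:applications}.

\noindent\textbf{AUC Maximization.} With ties counted as one half, the plug-in argument of
\citet{clemencon2008} gives the following.
\begin{corollary}\label{cor:auc}
Under Assumption~\ref{ass:main}, $\AUC(h)\ge\sup_s\AUC(s)-\epsilon/(\pi_0\pi_1)$, where $s$
ranges over all measurable scoring functions.
\end{corollary}

\noindent\textbf{General X-Risks.} Scores may lie in any Borel subset of a Euclidean space. For a
randomized scorer, each expectation in~\eqref{eq:xrisk} also averages over the randomness of its
own score. In the spirit of omniprediction \citep{gopalan2022}, one run serves all objectives.
\begin{corollary}\label{cor:xrisk}
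Under Assumption~\ref{ass:main}, one additional round suffices for the following. For every
measurable $\ell$ with $|\ell|\le C_0$ and every $C_f$-Lipschitz $f$, the server can choose, with
no further communication, a randomized function $\tilde s$ of $h(\x)$ such that
\[
\mathcal R(\tilde s)\le\inf_s\mathcal R(s)+\frac{5C_fC_0\,\epsilon}{\pi_0\pi_1}.
\]
The infimum is over all measurable scoring functions.
\end{corollary}
Neither convexity nor continuity of $\ell$ is needed. For example, partial AUC with false positive
rate at most $u_0$ corresponds to the $0$--$1$ ranking loss and $f(u)=\min\{u/u_0,1\}$.

\noindent\textbf{Rankings Given by Neural Networks.} Fix $W\ge1$. Let $\mathcal N_0$ consist of
the functions $v_0+\langle\mathbf v,\x\rangle$ with $|v_0|+\|\mathbf v\|\le W$. Let
$\mathcal N_{i+1}$ consist of the finite sums $v_0+\sum_{j\ge1}v_j\tanh(F_j)$ with
$F_j\in\mathcal N_i$ and $\sum_{j\ge0}|v_j|\le W$.
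\begin{corollary}\label{cor:deep}
Let $W$ and the depth $\Delta$ be constants. Suppose $\eta=\sigma\circ F$, where
$F\in\mathcal N_\Delta$ and $\sigma:\R\to[0,1]$ is nondecreasing and $G$-Lipschitz. Then the
accuracy guarantees of Theorem~\ref{thm:main} and Corollaries~\ref{cor:auc} and~\ref{cor:xrisk}
can be achieved under $\ep$-LDP with $\mathrm{polylog}(dG/\epsilon)$ rounds and
$\exp(\mathrm{polylog}(dG/\epsilon))\,\ep^{-2}\log(1/\delta)$ examples.
\end{corollary}

\section{Conclusion}
When the best ranking is linear, neither label noise nor an unknown Lipschitz link forces private
FL to spend a fixed power of $1/\epsilon$ rounds. Any positive exponent can be reached with
polynomially many examples, and polylogarithmically many rounds suffice with quasi-polynomially
many. The resulting predictor is nearly optimal for AUC and, after post-processing, for every
bounded Lipschitz X-risk.

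\section{Limitations and Potential Negative Societal Impacts}
The result concerns complexity. Its constants and sample sizes are far from practical, and we
report no experiments. The output is not a linear model. The final minimization in
Corollary~\ref{cor:xrisk} needs no data, but we do not claim that it is efficient for every $\ell$
and $f$. Our theorem does not improve stationarity bounds for arbitrary smooth objectives, and it
does not cover convex optimization under arbitrary misspecification. We do not know whether
polylogarithmically many rounds and polynomially many examples can be achieved together. The
privacy guarantee is per example, and it weakens for a person who contributes many examples.

\appendix

\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
$\eta$, $r$ & Conditional means of $y$ and of the rescaled label $z$\\
$k$, $K$ & Number of levels, and bound on the ratio $\alpha_l/\alpha_{l+1}$\\
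$U_e$ & Points not yet removed at the start of epoch $e$\\
$\psi_l$, $\alpha_l$ & Feature map and residual bound at level $l$\\
$\omega_{l,e}$, $\rho_l$ & Fading weight and its rate\\
$M_{l,e}$ & Regularized moment matrix, defined in~\eqref{eq:M}\\
$c_t$, $b_t$ & Prediction and error scale at stage $t$\\
$\tau$, $\tau_0$ & Tolerances for Peel's queries and for queries to $\D$\\
\bottomrule
\end{tabular}
\end{center}

\section{Applications to X-Risks}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:auc}]
Let $\x,\x'$ be independent draws from the marginal of $\D$, and use primes for values at $\x'$.
Exchanging $\x$ and $\x'$ shows that
\[
\AUC(s)=\frac12+\frac{\E[\eta(1-\eta')\sign(s-s')]}{2\pi_0\pi_1}
=\frac12+\frac{\E[(\eta-\eta')\sign(s-s')]}{4\pi_0\pi_1}.
\]
Hence $s=\eta$ is optimal. For real $u,v$ we have $|u|-u\sign(v)\le2|u-v|$. Take $u=\eta-\eta'$
and $v=h-h'$, and use $\E|u-v|\le2\epsilon$.
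\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xrisk}]
The X-risk depends only on the two class-conditional laws of the score. Suppose these change by
$\delta_0$ and $\delta_1$ in $L_1$ distance. The inner mean changes by at most $C_0\delta_0$, and
$|f(u)-f(0)|\le C_fC_0$ for $|u|\le C_0$. So the X-risk changes by at most
$C_fC_0(\delta_0+\delta_1)$. Put $\epsilon'=C_fC_0\epsilon/(\pi_0\pi_1)$.

Let $\bar\eta=\E[\eta\mid h]$. By Jensen's inequality $\E|\bar\eta-h|\le\epsilon$, so
$\E|\eta-\bar\eta|\le2\epsilon$. Given any scorer $s$, draw $s^\circ$ from the conditional law of
$s(\x)$ given $h(\x)$, using fresh randomness. For every Borel set $I$,
\[
\Pr(s^\circ\in I,\,y=1)=\E[\one_I(s)\bar\eta],\qquad \Pr(s\in I,\,y=1)=\E[\one_I(s)\eta].
\]
The analogous identities hold for $y=0$. Thus the laws of $s^\circ$ and $s$ in class $j$ are
within $2\epsilon/\pi_j$, and $\mathcal R(s^\circ)\le\mathcal R(s)+2\epsilon'$.

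In the extra round, estimate $\Pr(h=v,\,y=j)$ to within $\epsilon^2/10$ for both $j$ and each of
the at most $5/\epsilon$ values $v$. Replace negative estimates by zero and normalize within each
class. This gives the law of $h$ in class $j$ to within $\epsilon/\pi_j$ in $L_1$. (If all
estimates in a class vanish, then $\epsilon/\pi_j\ge2$ and any law will do.) The server therefore
knows the X-risk of every randomized function of $h$ to within $\epsilon'$. It chooses one whose
estimated risk is within $\epsilon'$ of the infimum. The total excess is at most $5\epsilon'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
We replace the network by a polynomial, as in \citet{zhang2016}. Put
$\zeta=\epsilon/(1024LG\Delta W^\Delta)$, where we may assume $\Delta\ge1$. Since $\tanh$ is
analytic near $[-2W,2W]$, its Chebyshev series converges geometrically there. So there is a
polynomial $P$ of degree $j=O(\log(1/\zeta))$, with $j\ge2$, that is within $\zeta$ of $\tanh$ on
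this interval. It is bounded by $2$ on $[-1,1]$, so the absolute values of its coefficients sum to
at most $C^j$ for an absolute constant $C\ge1$.

Replace every $\tanh$ by $P$. Functions in $\mathcal N_i$ are bounded by $W$, so the uniform
errors satisfy $e_0=0$ and $e_{i+1}\le W(e_i+\zeta)$ as long as $e_i\le W$. Hence
$Ge_\Delta\le\epsilon/(1024L)$.

By induction, each approximant in layer $i$ has the form $\langle\cv,\xb^{\otimes j^i}\rangle$
with $\|\cv\|\le A_i$, where $A_0=\sqrt2W$ and $A_{i+1}=W(CA_i)^j$. Indeed, multiplying polynomials
takes the tensor product of their coefficient vectors. Lower powers can be padded with the
constant $1$, whose coefficient vector has norm $2^{j^i/2}\le A_i$. Thus
$\log A_\Delta=O(j^\Delta)$.

Use $\xb^{\otimes j^\Delta}$, which determines $\x$, as the feature vector. Use
$t\mapsto\sigma(A_\Delta t)$ as the link, and the largest allowed $k$. Then $K\le4$, so
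Assumption~\ref{ass:main} holds. The new dimension $(d+1)^{j^\Delta}$ and the new Lipschitz constant
$GA_\Delta$ are both $\exp(\mathrm{polylog}(dG/\epsilon))$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Analysis of Peel}
Throughout this section, Assumption~\ref{ass:peel} holds. We fix a run in which all answers have
tolerance $\tau$. Expectations are over an independent example, and pointwise statements hold
almost surely.

\subsection{Polynomials that recover the sign of the residual}

\begin{lemma}\label{lem:newman}
Let $\alpha/(16K)\le a\le1$. There are a set $O$ and polynomials
$P_\pm=\langle\cv_\pm,\xb^{\otimes m}\rangle$, with $\|\cv_+\|^2+\|\cv_-\|^2\le\Lambda$, such that
$Q=P_+^2+P_-^2$ satisfies
\begin{align*}
\text{on }O:\quad&|r|\ge a/2,\qquad Q\ge1,\qquad r(P_+^2-P_-^2)\ge|r|Q/K;\\
\text{off }O:\quad&|r|\le2a,\qquad\ \, Q\le1.
\end{align*}
\end{lemma}

\begin{proof}
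Extend $\varsigma$ continuously to $\R$ with slope $1$ outside $[-1,1]$. It remains nondecreasing
and $G$-Lipschitz. There are points $t_-<t_+$ in $[-3,3]$ with $\varsigma(t_\pm)=\pm a$. Let $t_0$
be their midpoint, and let $\lambda=(t_+-t_-)/2\ge a/G$. Define
\[
u=\frac{\langle\w,\x\rangle-t_0}\lambda,\qquad O=\{|u|>1\}.
\]
Then $|u|\le4/\lambda\le64KG/\alpha\le K^m$. The error in Assumption~\ref{ass:peel} is at most
$a/2$. Hence $|r|\le2a$ off $O$. On $O$, we have $|r|\ge a/2$ and $r$ has the sign of $u$.

Define
\[
N(u)=\prod_{i=0}^{m-1}\Big(1+\frac u{K^i}\Big),\qquad
P_\pm=\frac{N(\pm u)}{\sqrt{N(1)^2+N(-1)^2}}.
\]
The polynomial $N(u)^2+N(-u)^2$ is even and has nonnegative coefficients, so it increases with
$|u|$. This gives both statements about $Q$.

For $1\le u\le K^m$, some $i\le m-1$ has $u/K^i\in[1,K]$. That factor contributes at most
$(K-1)/(K+1)$ to the ratio $|N(-u)|/N(u)$, and each other factor contributes at most $1$.
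Therefore
\[
\frac{N(u)^2-N(-u)^2}{N(u)^2+N(-u)^2}\ge\frac{2K}{K^2+1}\ge\frac1K.
\]
The case $u\le-1$ is symmetric, which proves the last inequality on $O$.

Finally, each factor $1\pm u/K^i$ equals $\langle\mathbf v,\xb\rangle$ for some $\mathbf v$ with
$\|\mathbf v\|\le\sqrt2(1+4/\lambda)\le2K^m$. Here we used $K^m\ge4$. Taking tensor products and
using $N(1)\ge1$ gives $\|\cv_\pm\|\le(2K^m)^m$.
\end{proof}

\subsection{Analysis of the inner loop}
Define
\begin{equation}\label{eq:M}
M_{l,e}=\E[\omega_{l,e}\psi_l\psi_l^\top]+\Lambda^l\rho_l^eI.
\end{equation}
The unsigned bound that we will maintain is
\begin{equation}\label{eq:inv}
\E\big[\one_{U_e}|r|\,\psi_l\psi_l^\top\big]\preceq\alpha_lM_{l,e}.
\end{equation}
The next lemma turns it into a much smaller bound on signed moments.

\begin{lemma}\label{lem:inner}
Suppose~\eqref{eq:inv} holds for some $l<k$ and $e<E$. Then there is a function $\nu$ with
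$\one_{U_{e+1}}\le\nu\le\one_{U_e}$ such that, for every vector $\cv$,
\[
\big|\E[\nu r\langle\cv,\psi_l\rangle^2]\big|\le20\mu\alpha_l\,\cv^\top M_{l,e}\cv.
\]
\end{lemma}

\begin{proof}
Consider level $l$ of epoch $e$. A queried matrix has order at most $J$. Its error in operator
norm is thus at most $J\tau\le2^{-E}/2\le\Lambda^l\rho_l^e/2$. It follows that
\[
M_{l,e}\preceq\widehat M\preceq2M_{l,e},\qquad\|\varphi\|^2\le\|\Theta\|^2\le2^E/\alpha\le H.
\]
For every $U\subseteq U_e$, inequality~\eqref{eq:inv} and $\omega_{l,e}\ge\one_{U_e}$ give
\begin{equation}\label{eq:white}
\E[\one_U|r|\varphi\varphi^\top]\preceq I,\qquad
\E[\one_U\varphi\varphi^\top]\preceq I/\alpha_l\preceq I/\alpha.
\end{equation}

\emph{One step.} Let $U$ be the remaining set after line 10, and put
$\Gamma=\E[\one_Ur\varphi\varphi^\top]$. By~\eqref{eq:white}, $\|\Gamma\|\le1$. Also
$\|\widehat\Gamma-\Gamma\|\le HJ\tau\le\mu$, so $\|\widehat\Gamma\|\le2$.

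The matrix $A$ has nuclear norm at most $1$, because $|\sinh|\le\cosh$. Hence the score
$\xi=\varphi^\top A\varphi$ satisfies $|\xi|\le H$, and $\E[\one_U|\xi|]\le1/\alpha$
by~\eqref{eq:white}. There are at most $3H/\mu$ bins. On $V_i$ we have $|\xi-i\mu|\le\mu$ and
$|i\mu|\le|\xi|$. A bin that was not removed satisfies
$|\E[r\one_{V_i}]|\le\mu\alpha\Pr(V_i)+2\tau$. Summing over these bins,
\[
\tr(A\Gamma)=\E[\one_Ur\xi]\le\mu+\mu\alpha\,\E[\one_U|\xi|]+2\tau H\cdot\frac{3H}\mu\le3\mu.
\]
Consequently $\tr(A\widehat\Gamma)\le4\mu$.

\emph{All steps.} Since $\|\mu\widehat\Gamma\|\le2\mu\le1$, we have
$e^{\pm\mu\widehat\Gamma}\preceq I\pm\mu\widehat\Gamma+4\mu^2I$. The Golden--Thompson inequality
states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$. Apply it with both signs and average
the results to get
\[
\tr\cosh\big(\mu(\Sigma+\widehat\Gamma)\big)
\le\big(1+\mu\tr(A\widehat\Gamma)+4\mu^2\big)\tr\cosh(\mu\Sigma)
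\le e^{8\mu^2}\tr\cosh(\mu\Sigma).
\]
After $S$ steps, $\frac12e^{\mu\|\Sigma\|}\le Je^{8\mu^2S}$, and so $\|\Sigma\|/S\le9\mu$. The
average of the $S$ matrices $\Gamma$ therefore has norm at most $10\mu$.

Let $\nu$ be the average of the corresponding $S$ indicators $\one_U$. The set $U$ only shrinks,
so $\one_{U_{e+1}}\le\nu\le\one_{U_e}$. Finally,
\[
\big|\E[\nu r\langle\cv,\psi_l\rangle^2]\big|\le10\mu\|\Theta^{-1}\cv\|^2
=10\mu\alpha_l\,\cv^\top\widehat M\cv\le20\mu\alpha_l\,\cv^\top M_{l,e}\cv.\qedhere
\]
\end{proof}

\subsection{Analysis across levels}

\begin{lemma}\label{lem:invariant}
Inequality~\eqref{eq:inv} holds for all $0\le l\le k$ and $0\le e\le E$.
\end{lemma}

\begin{proof}
We use induction on $l$. The case $l=0$ follows from $|r|\le1=\alpha_0$. Suppose the claim holds
at level $l<k$ for all $e$. Apply Lemma~\ref{lem:newman} with $a=\alpha_{l+1}/(16K)$. Since
$\alpha_l/\alpha_{l+1}=\alpha^{-1/k}\le K$, the choice of $\mu$ gives
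\begin{equation}\label{eq:mu}
20\mu K\alpha_l=\frac{\alpha_l}{256kK^2}\le\frac a{16k}.
\end{equation}
Fix a vector $\cv$, let $\phi=\langle\cv,\psi_{l+1}\rangle$, and define
\[
X_e=\E[\omega_{l,e}\one_OQ\phi^2],\qquad
Y_e=\cv^\top M_{l+1,e}\cv,\qquad
Z_e=\E[\one_{U_e\cap O}|r|Q\phi^2].
\]
We must show that $\E[\one_{U_e}|r|\phi^2]\le\alpha_{l+1}Y_e$. For $e=0$ this is immediate, since
the left side is at most $\|\cv\|^2$ and $\alpha_{l+1}\Lambda^{l+1}\ge1$. Now let $0\le e<E$.

\emph{Step 1: from signed to unsigned moments.} We have
$P_\pm\phi=\langle\cv_\pm\otimes\cv,\psi_l\rangle$. Apply Lemma~\ref{lem:inner} to these two
vectors and subtract:
\[
\E[\nu r(P_+^2-P_-^2)\phi^2]
\le20\mu\alpha_l\Big(\E[\omega_{l,e}Q\phi^2]+\Lambda^{l+1}\rho_l^e\|\cv\|^2\Big)
\le20\mu\alpha_l(X_e+Y_e).
\]
The last inequality uses $Q\le1$ off $O$, together with $\rho_l\le\rho_{l+1}$ and
$\omega_{l,e}\le\omega_{l+1,e}$.

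By Lemma~\ref{lem:newman}, the integrand on the left is at least
$\one_{U_{e+1}}|r|Q\phi^2/K$ on $O$. Off $O$ it is at least $-2a\one_{U_e}\phi^2$. So the left
side is at least $Z_{e+1}/K-2aY_e$. Using~\eqref{eq:mu},
\begin{equation}\label{eq:Z}
Z_{e+1}\le\frac a{16k}(X_e+Y_e)+2KaY_e\le\frac a{16k}X_e+3KaY_e.
\end{equation}

\emph{Step 2: the fading mass stays bounded.} By definition,
$\omega_{l,e+1}=\max\{\one_{U_{e+1}},\rho_l\omega_{l,e}\}$. Since $|r|\ge a/2$ on $O$,
inequality~\eqref{eq:Z} gives
\[
X_{e+1}\le\rho_lX_e+\frac2aZ_{e+1}\le\Big(\rho_l+\frac1{8k}\Big)X_e+6KY_e.
\]
At level $l+1$, the same recursion for the weights and~\eqref{eq:M} give
$Y_{e+1}\ge\rho_{l+1}Y_e$.

We claim that $X_e\le48kKY_e$ for all $e$. Initially $X_0\le\Lambda\|\cv\|^2\le Y_0$. If the claim
holds at $e$, then
\[
X_{e+1}\le\Big(\rho_l+\frac1{8k}+\frac1{8k}\Big)48kKY_e=48kK\rho_{l+1}Y_e\le48kKY_{e+1}.
\]

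\emph{Step 3: conclusion.} Substituting this bound into~\eqref{eq:Z} gives
$Z_{e+1}\le6KaY_e\le12KaY_{e+1}$. Since $Q\ge1$ on $O$ and $|r|\le2a$ off $O$,
\[
\E[\one_{U_{e+1}}|r|\phi^2]\le Z_{e+1}+2aY_{e+1}\le16KaY_{e+1}=\alpha_{l+1}Y_{e+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:peel}}
A bin $V$ is removed with a given sign only if $\E[(\pm r-\mu\alpha)\one_V]>0$ for that sign. This
can hold for at most one sign. Summing over the disjoint removed bins gives the first inequality
in~\eqref{eq:peel}.

For the second, apply Lemma~\ref{lem:invariant} with $l=k$ and $e=E$. Here $\psi_k=1$,
$\omega_{k,E}\le1$ and $\rho_k=3/4\le e^{-1/4}$. Hence
\[
\E[\one_{U_E}|r|]\le\alpha\big(1+\Lambda^k(3/4)^E\big)\le2\alpha.
\]

The algorithm uses $Ek(2S+1)$ rounds. With $B=K^k$ we have $\ln\Lambda=O(k\log B)$, so
$E=O(k^2\log B)$. Also $S=O(k^4K^6\log 2d)$. This proves the bound on rounds. Each round has at
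most $J^2+6H/\mu$ queries. Each of $J$, $H$ and $1/\mu$ is at most $(dB)^{O(k^2)}$, and the
remaining bounds follow. \qed

\section{Analysis of FedPeel}
Assumption~\ref{ass:main} is in force. In the first two subsections, all queries to $\D$ are
answered with tolerance $\tau_0$.

\subsection{Analysis of one stage}
Fix $D$, and let $I_t$ be the union of the cells skipped at stage $t$.

\begin{lemma}\label{lem:stage}
Each stage has at most $5T^2/\epsilon$ cells and satisfies $\Pr(I_t)\le\epsilon/4$. Moreover,
\begin{equation}\label{eq:stage}
\E[g_t(\eta-c_t)]\ge\mu\theta\,\E[b_t|g_t|],\qquad
\E\big[|\eta-c_t|\one_{\{g_t=0\}\setminus I_t}\big]\le2\theta\,\E[b_t].
\end{equation}
\end{lemma}

\begin{proof}
The function $h$ takes at most $5/\epsilon$ values. The pair $(p_t,q_t)$ is determined by how
often $+1$ and $-1$ occur among $g_1,\dots,g_{t-1}$. This bounds the number of cells. A skipped
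cell has mass at most $3m_0$, so $\Pr(I_t)\le15m_0T^2/\epsilon=\epsilon/4$.

Let $C$ be a cell that is not skipped. To answer a query $\chi$ conditioned on $C$, the server
divides its estimate of $\E[\chi\one_C]$ by its estimate $\widehat P\ge2m_0$ of $\Pr(C)$. Since
$|\E[\chi\mid C]|\le2$, the error is at most $3\tau_0/\widehat P\le\tau$.

On $C$, both $c=c_t$ and $b=b_t$ are constant, and $|y-c|\le1+b$. The product $p_tq_t$ never
decreases, so $b\ge2D\ge4\epsilon$. The target $\alpha=\theta b/(1+b)$ therefore satisfies
\[
1\ge\alpha\ge\theta\epsilon=64G/B.
\]
The function $\varsigma=(\sigma-c)/(1+b)$ is nondecreasing and $G$-Lipschitz, with values in
$[-1,1]$. The residual $r=(\eta-c)/(1+b)$ satisfies
\[
|r-\varsigma(\langle\w,\x\rangle)|\le\frac{\epsilon}{256LK(1+b)}
\le\frac{\theta b}{32K(1+b)}=\frac\alpha{32K}.
\]
So Theorem~\ref{thm:peel} applies on $C$. Multiply~\eqref{eq:peel} by $(1+b)\Pr(C)$ and sum over
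the cells.
\end{proof}

\subsection{Analysis of one phase}
A \emph{phase} is one iteration of the outer loop of Algorithm~\ref{alg:fedpeel}.

\begin{lemma}\label{lem:phase}
If $\E|\eta-h|\le D$ at the start of a phase, then $\E|\eta-h|\le D/2$ at its end.
\end{lemma}

\begin{proof}
Let $v=\eta-h$ at the start of the phase, with positive and negative parts $v_+,v_-\in[0,1]$. For
$u\ge0$ and $p>0$, let $\KL(u\|p)=u\ln(u/p)-u+p$, which is nonnegative. Define
\[
\Phi_t=\E\big[\KL(v_+\|p_t)+\KL(v_-\|q_t)\big].
\]
Initially $\Phi_1\le\E|v|\ln(1/D)+2D\le LD$.

We have $e^{\pm\kappa+\kappa^2}\le1\pm\kappa+2\kappa^2$, since $\kappa\le1/10$. At a point with
$g_t=0$, the integrand of $\Phi_t$ does not change. At a point with $g_t\ne0$, it changes by
\begin{align*}
&-\kappa g_tv-\kappa^2|v|+p_t\big(e^{\kappa g_t+\kappa^2}-1\big)
+q_t\big(e^{-\kappa g_t+\kappa^2}-1\big)\\
&\qquad\le-\kappa g_t(\eta-c_t)-\kappa^2|v|+2\kappa^2b_t\\
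&\qquad\le-\kappa g_t(\eta-c_t)-\kappa^2|\eta-c_t|+3\kappa^2b_t.
\end{align*}
Here we used $\eta-c_t=v-p_t+q_t$ and $|v|\ge|\eta-c_t|-b_t$.

Take expectations. By~\eqref{eq:stage} and $3\kappa=\mu\theta$, the first and third terms have a
nonpositive sum. Hence
\begin{equation}\label{eq:descent}
\Phi_{t+1}\le\Phi_t-\kappa^2\,\E\big[|\eta-c_t|\one_{\{g_t\ne0\}}\big].
\end{equation}
In particular $\Phi_t\le LD$ for all $t$. Since
$\KL(u\|p)=\KL(u\|p/2)+p/2-u\ln2\ge p/2-u$, we also obtain
\[
\E[b_t]\le2\Phi_1+2\E|v|\le2D\big(\ln(1/D)+3\big)\le2LD.
\]

Split the error at stage $t$ among the sets $\{g_t\ne0\}$, $\{g_t=0\}\setminus I_t$ and $I_t$.
Clipping cannot increase the error, and it makes the error at most $1$. Summing~\eqref{eq:descent}
and using Lemma~\ref{lem:stage},
\[
\frac1T\sum_{t=1}^T\E|\eta-\clip(c_t)|
\le\frac{LD}{\kappa^2T}+4\theta LD+\frac\epsilon4\le\frac{3D}8.
\]
By convexity, the averaged predictor obeys the same bound. Rounding adds at most
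$\epsilon/8\le D/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:privacy}
\emph{Accuracy.} Initially $\E|\eta-h|\le1$. If all answers have tolerance $\tau_0$, then
Lemma~\ref{lem:phase} gives $\E|\eta-h|\le\epsilon$ after the $\log_2(1/\epsilon)$ phases.

\emph{Rounds.} Each phase has $T=O(L^3k^2K^6)$ stages. A stage uses one round for the cell masses,
followed by parallel calls to Peel. By Theorem~\ref{thm:peel}, the total is
\[
O\big(L\cdot L^3k^2K^6\cdot k^7K^6\log B\log 2d\big)=O\big(B^{12/k}k^9\log^5B\log 2d\big).
\]
Whatever the answers, the number of queries is at most some $N_{\mathrm q}=(dB)^{O(k^2)}$. Also
$1/\tau_0\le(dB)^{O(k^2)}$. These bounds cover the extra round of Corollary~\ref{cor:xrisk} as
well.

\emph{Privacy and examples.} We use the standard simulation of statistical queries by randomized
response \citep{kasiviswanathan2011}. Assign to each query a fresh group of
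\[
n_0=\Big\lceil\frac{128\ln(2N_{\mathrm q}/\delta)}{\ep^2\tau_0^2}\Big\rceil
\]
examples, chosen independently of their values. For any example, each value of its bit has
probability between $\frac12(1-\ep/4)$ and $\frac12(1+\ep/4)$. The ratio of these numbers is at
most $e^{\ep}$, so the protocol is $\ep$-LDP.

Given the earlier rounds, the bits for a query $\chi$ are independent with mean $\ep\E[\chi]/8$.
By Hoeffding's inequality, the answer has error greater than $\tau_0$ with probability at most
$2\exp(-n_0\ep^2\tau_0^2/128)\le\delta/N_{\mathrm q}$. A union bound shows that all answers have
tolerance $\tau_0$ with probability at least $1-\delta$. The total number of examples is
$N_{\mathrm q}n_0=(dB)^{O(k^2)}\ep^{-2}\log(1/\delta)$. \qed

\end{document}
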